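# A Single Writer for Permutation-Closed Workloads in Pre-Query Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory writer summarizes a record before the query is known, and a reader later supplements the summary with a few reads from an archive. The best summary ordinarily depends on which queries may be asked. We bound this dependence for workloads of total Boolean queries that are closed under permuting the positions of the record. The individual queries need no symmetry.

Consider records of $n$ words over a fixed alphabet. Suppose such a workload has any scheme with $B$ retained bits, $R$ reads, and bounded error on every record. Then it is also served by a writer that ignores the workload and stores a count and a random fingerprint for each letter. This writer retains $O(B\log^3 n)+\mathrm{poly}(R,\log n)$ bits, and its reader makes $\mathrm{poly}(R,\log n)$ reads. All overheads are polynomial in the alphabet size. The comparison also holds against auxiliary indexes and arbitrary interactive retrieval, with $R$ counting the bits exchanged.

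For bit records, the multiplicative overhead falls to $O(\log(2+n/B))$. Up to the same losses, the required retention is then the logarithm of the distance from the queries to shallow decision trees on records of fixed weight. For exact schemes over a fixed alphabet, caching a letterwise coarsening of the record matches every writer up to an additive $\mathrm{poly}(R,\log n)$ bits, again with $\mathrm{poly}(R,\log n)$ reads.

## 1 Introduction

An agent that keeps a short summary of a long record must choose that summary before it knows what it will be asked. It can compensate later by reading a few entries of the archived record. Singh and Singh (2026) call this arrangement pre-query retention. They give exact or nearly exact memory bounds for three query families: pairwise exclusive disjunction, all pairwise gates, and all Boolean queries. Their writers are designed for a known family, and they note that restricted families may permit smaller summaries.

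Two questions remain. Which query families admit a small summary? How much must the writer know about the family? Without restrictions, the first question contains the general lower-bound problem for systematic data structures. The three families above share a property that makes both questions tractable: they are closed under permuting positions. Such a workload arises whenever any entry of the record may later serve as any argument of the question.

The class is large. Every Boolean function of $n$ words, whatever its truth table, generates the workload of its reorderings. Some of these workloads can be answered from letter counts. Some need only a few reads. Others can be answered by comparing a fingerprint with a short list of candidates. We prove that, up to the losses stated below, combinations of these three methods are as good as any other method.

We make four contributions. Each concerns permutation-closed workloads of total Boolean queries, and we state them here for a fixed alphabet.

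- One explicit writer, given only a length budget, simulates every bounded-error scheme with $B$ bits and $R$ reads. It uses $O(B\log^3 n)+\mathrm{poly}(R,\log n)$ bits and $\mathrm{poly}(R,\log n)$ reads. A scheme without reads is simulated without reads.
- The simulation applies to arbitrary interactive retrieval. It also shows that quantum and randomized communication are polynomially related for these workloads, up to powers of $\log n$.
- For bit records, we characterize bounded-error retention by a distance to shallow decision trees, up to a logarithmic factor and the polynomial losses above.
- For exact schemes, a letterwise cache matches every writer with only an additive loss in retention and a polynomial loss in reads. For bit records of a given weight, this yields an all-or-nothing law.

## 2 Related work

**Systematic storage and help bits.** Gál and Miltersen (2003) and Nisan, Rudich, and Saks (1999) bound the value of side information for particular problems and for disjoint copies of a function. Garg et al. (2026) give a general min-entropy criterion for lower bounds, which must be verified separately for each problem. We adopt the model of Singh and Singh (2026) and describe the near-optimal writers for a whole class of workloads.

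**Permutation-invariant communication.** The closest results are those of Ghazi, Kamath, and Sudan (2016), Guan et al. (2024), and Huang and Ye (2026). They characterize communication problems in which both parties hold strings over a fixed alphabet and the answer is invariant under permuting both strings together. The answer then depends only on a constant-size table of joint counts. In our setting the query is an arbitrary function, or equivalently a string over an unbounded alphabet, and no such table exists. Their results cover promise problems and have better exponents. Huang and Ye also use alphabet cuts, cycle decompositions, and spanning trees, in their case to analyze tables of counts.

**Normal forms for sketches.** Li, Nguyen, and Woodruff (2014) and Hosseini, Lovett, and Yaroslavtsev (2019) convert streaming algorithms into linear sketches. The resulting sketch depends on the algorithm. Universal sketches are known for classes of frequency sums (Braverman, Ostrovsky, and Roytman 2015). We start from an arbitrary batch writer and end with a sketch that does not depend on it.

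**Sensitivity and decision trees.** Nisan and Wigderson (1995) embed unique disjointness at a sensitive input. Nisan (1991) builds certificates from sensitive blocks, and the passage from certificates to trees is standard (Buhrman and de Wolf 2002). Dafni et al. (2021) extend this theory to domains such as permutations and strings with fixed letter counts. Gopalan et al. (2016) propagate the values of a low-sensitivity function from a small ball. We adapt these arguments to functions whose sensitivity is controlled only outside an exceptional set.

### 2.1 Contribution beyond the established tools

The main new step is a reduction that uses only permutations of a single query. It shows that the records at which the query is highly sensitive have small dimension. A second step constructs a decision tree that is correct away from those records. Table 1 separates the imported tools from the conclusions.

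| Result | Imported tools | Conclusion proved here |
|---|---|---|
| Theorem 1 | Disjointness bounds, sensitivity versus degree, disambiguation of partial concepts | Every query is a shallow tree outside a listed exceptional family |
| Theorem 2 | Polynomial fingerprints | One writer serves all permutation-closed workloads |
| Proposition 3 | Quantum disjointness bound | The same writer simulates quantum protocols |
| Theorem 4 | Sauer–Shelah lemma | A distance formula for bit records |
| Theorem 5 | Rank bound for protocols | Letter caches match exact writers |

*Table 1. Imported tools and new conclusions. Each conclusion carries the losses given in its statement.*

## 3 Model and resource conventions

A record is a string $x\in\Sigma^n$, where $n\ge2$ and $Q=|\Sigma|\ge2$. We call the elements of $\Sigma$ letters. Words of width $w$ correspond to $Q=2^w$. Logarithms have base two, and all implied constants in formal statements are absolute.

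A *workload* $\mathcal F$ is a set of total functions $f:\Sigma^n\to\{0,1\}$. It is *permutation-closed* if $x\mapsto f(x_{\pi(1)},\ldots,x_{\pi(n)})$ belongs to $\mathcal F$ for every $f\in\mathcal F$ and every permutation $\pi$.

In a *$(B,c)$-scheme*, the writer maps $x$ to a state of $B\ge1$ bits before the query is chosen. The reader receives the state and the query $f$. It exchanges at most $c\ge0$ bits with a server that knows $x$, and then answers. All parties may share a random tape that is independent of $x$ and $f$. The scheme has *bounded error* if it errs with probability at most $1/3$ for every $x$ and $f$. It is *exact* if it is deterministic and always correct. Computation is unrestricted.

A *raw read* returns one entry $x_i$, and a decision tree is a deterministic procedure that makes raw reads. A scheme with $R$ raw reads has $c=R(\lceil\log n\rceil+\lceil\log Q\rceil)$. An auxiliary index with $S$ cells of $v$ bits, probed $R$ times, has $c=R(\lceil\log S\rceil+v)$. Our hypotheses allow any server. The readers that we construct use only raw reads.

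For $C\subseteq\Sigma$, write $x^{-1}(C)=\{i:x_i\in C\}$. A *type class* consists of all records with given letter counts. For a partition $\psi$ of $\Sigma$, the string $\psi(x)$ replaces each letter by its class. A *fiber* of $\psi$ consists of all records with given letter counts and a given value of $\psi(x)$. A set $C$ *splits* $\psi$ if some class contains both a letter in $C$ and a letter outside $C$.

## 4 Query structure and a single writer

Define

$$
\Lambda=\begin{cases}
B\log(2+n/B)+(c+1)^8\log^2 n,& Q=2,\\[2pt]
Q^3\bigl(B+Q^5(c+1)^8\bigr)\log^3 n,& Q\ge3.
\end{cases}
$$

**Theorem 1 (Structure of answerable queries).** *Let $\mathcal F$ be a permutation-closed workload with a bounded-error $(B,c)$-scheme. For each $f\in\mathcal F$ there is a family $\mathcal E$ of subsets of $[n]$, with $\log|\mathcal E|=O(\Lambda)$, that has the following property. For every partition $\psi$ of $\Sigma$ and every fiber $\Phi$ of $\psi$, some decision tree of depth $O(Q^{10}c^{16})$ computes $f$ on all $x\in\Phi$ satisfying*

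$$
x^{-1}(C)\notin\mathcal E\quad\text{for every }C\text{ that splits }\psi. \tag{1}
$$

The proof occupies Appendices A–E and has three steps. First, if many disjoint swaps of two letters each change the answer, then a set from a short list separates the positions of those letters. Second, rearrangements among letters that cannot be separated in this way have low sensitivity. Third, low sensitivity away from the listed sets yields a shallow tree.

The family $\mathcal E$ depends on the query, but the writer does not need to know it. The writer $U_\ell$ chooses a uniform $\xi\in\mathbb F_{2^\ell}$. It retains $\xi$ and, for each letter $a$, the two values

$$
|x^{-1}(a)|\qquad\text{and}\qquad\sum_{i\in x^{-1}(a)}\xi^{\,i}.
$$

The state has $(Q+1)\ell+Q\lceil\log(n+1)\rceil$ bits. It can be computed in one pass. Changing one entry of the record changes at most two counts and two sums.

**Theorem 2 (One writer for all permutation-closed workloads).** *There is an absolute constant $K_0$ such that the following holds. Let $\mathcal F$ be a permutation-closed workload with a bounded-error $(B,c)$-scheme. If $0<\epsilon<1$ and $\ell\ge K_0\Lambda+\log(1/\epsilon)$, then every query in $\mathcal F$ can be answered from the state of $U_\ell$ with $O(Q^{10}c^{16})$ raw reads and error at most $\epsilon$ on every record. When $c=0$, no reads are made.*

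For example, fix the alphabet and suppose that an index of quasipolynomial size serves such a workload by returning polylogarithmically many bits per query. The theorem replaces the whole index by polylogarithmically many retained bits and raw reads.

### 4.1 An attaining reader

We derive Theorem 2 from Theorem 1. Call $\sum_{i\in L}\xi^i$ the fingerprint of $L\subseteq[n]$. This is the standard polynomial equality test (Kushilevitz and Nisan 1997). Two distinct sets have equal fingerprints with probability at most $n2^{-\ell}$, because their difference is a nonzero polynomial in $\xi$ of degree at most $n$.

For every $C\subseteq\Sigma$, the reader adds retained sums to obtain the fingerprint of $x^{-1}(C)$. It compares this value with the fingerprints of all members of $\mathcal E$. The probability of any false match is at most $2^Q|\mathcal E|n2^{-\ell}$, which is at most $\epsilon$ for a sufficiently large $K_0$.

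Suppose there is no false match. Call $C$ *listed* if $x^{-1}(C)\in\mathcal E$. The reader knows which sets $C$ are listed and knows $x^{-1}(C)$ for each of them. Let $\psi$ put two letters in the same class when they belong to exactly the same listed sets. The reader then knows $\psi(x)$. With the retained counts, it knows the fiber of $x$.

No listed set splits $\psi$, so $x$ satisfies (1). The reader runs the tree for this fiber and obtains $f(x)$. If the matches fail to specify a fiber, it answers zero. The read limit therefore holds on every execution. ∎

### 4.2 Scope of the hypotheses

The symmetry hypothesis cannot be dropped. Each single coordinate query is a workload with $B=1$ and $c=0$. A common writer that answers all of them without reads needs $\Omega(n)$ bits, by the indexing bound in Appendix A.

Polynomial dependence on $Q$ is also necessary. The single query "does the letter $a$ occur?" is a permutation-closed workload with $B=1$ and $c=0$. For $Q\le n$, a common writer that answers these queries without reads needs $\Omega(Q)$ bits, by the same bound.

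The original scheme need not be classical.

**Proposition 3 (Quantum retrieval).** *Let $\mathcal F$ be permutation-closed. Suppose parties holding $x$ and $f\in\mathcal F$ can compute $f(x)$ with bounded error using $q$ qubits of communication and prior entanglement. Then the conclusions of Theorems 1 and 2 hold with $B=1$ and $c=(q+1)^2$. In particular, the randomized communication complexity is polynomial in $q$, $Q$, and $\log n$.*

Appendix E gives the proof. For comparison, Huang and Ye (2026) obtain exponential quantum advantages for permutation-invariant promise problems in which both alphabets have size $n$.

## 5 Retention for bit records

For bit records, one quantity governs the required memory. Write $|x|$ for the Hamming weight and define

$$
\Delta_R(\mathcal F)=\max_{f\in\mathcal F}\ \max_{0\le m\le n}\ \min_{\mathcal T}\ \log\Bigl(1+\bigl|\{x:|x|=m,\ f(x)\ne\mathcal T(x)\}\bigr|\Bigr),
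$$

where $\mathcal T$ ranges over decision trees of depth at most $R$.

**Theorem 4 (Distance formula).** *Let $\mathcal F$ be a permutation-closed workload on $\{0,1\}^n$.*

1. *For every $R$, there is a bounded-error scheme with $R$ raw reads and $\Delta_R(\mathcal F)+O(\log n)$ retained bits.*
2. *If there is a bounded-error $(B,c)$-scheme, then for some $R=O(c^{16})$,*
$$
\Delta_R(\mathcal F)=O\bigl(B\log(2+n/B)+(c+1)^8\log^2 n\bigr).
$$

For the first part, take $\xi$ from the shared tape and set $\ell=\lceil\Delta_R+\log n\rceil+2$. The writer retains $|x|$ and the fingerprint of $x^{-1}(1)$. The reader runs the best tree for that weight. It reverses the answer if the fingerprint matches a record of that weight on which the tree errs. A false match has probability at most $1/4$.

For the second part, apply Theorem 1 to the partition with one class. Its fibers are the sets of records of fixed weight. At most $2|\mathcal E|$ records violate (1). ∎

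Thus a query needs linear retention as soon as every tree of the stated depth errs on $2^{\Omega(n)}$ records of one weight, provided $(c+1)^8\log^2 n=o(n)$. Those records may form an exponentially small fraction of the record space.

The logarithmic factor is nearly necessary. Testing whether the record is within Hamming distance $j$ of a query string takes $O(j\log j)$ bits and no reads (Huang, Shi, Zhang, and Zhu 2006). For $j=\lceil\log^3 n\rceil$, this workload has $\Delta_0=\Omega(j\log n)$. The ratio is $\Omega(\log n/\log\log n)$.

## 6 Exact retention with word retrieval

Exact schemes have a different normal form. A *letter cache* assigns a partition $\psi$ to each type class. It retains the letter counts and an index of $\psi(x)$ among the strings that can arise from those counts.

**Theorem 5 (Letter caches match exact writers).** *Let $\mathcal F$ be a permutation-closed workload with an exact $(B,c)$-scheme. Then some letter cache answers every query in $\mathcal F$ exactly, using*

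$$
B+O\bigl(Q^6(c+1)^4\log^2 n\bigr)\ \text{retained bits}\qquad\text{and}\qquad O(Q^{10}c^8)\ \text{raw reads}.
$$

*When $Q=2$, at least one of the following holds for each weight $m$:*

1. *Every query has a decision tree of depth $O(c^8)$ on the records of weight $m$.*
2. *The retained length satisfies $B\ge\log\binom nm-O((c+1)^4\log^2 n)$.*

The partitions may depend on the workload. Singh and Singh (2026) show that nonlinear writers save little over raw caching when all Boolean queries must be supported. Theorem 5 establishes a coarser form of this phenomenon for every permutation-closed workload. Appendix F gives the proof.

## 7 Limitations

The queries must be total, and the error guarantee must hold on every record. We prove nothing about promise queries or about error averaged over records.

The polynomial losses have large exponents, which we have not optimized. The bounds are informative when $Q$ and $c$ are at most small powers of $n$, so they do not cover words of width $\log n$. Because the read budget increases, they do not recover the sharp fixed-budget formulas of Singh and Singh (2026).

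The writer $U_\ell$ is efficient. Its reader may need exponential time, as the model permits.

## 8 Conclusion

Over a small alphabet, a permutation-closed workload of total queries gives a writer little to exploit beyond counts and fingerprints. One writer of this form matches every bounded-error scheme, up to a polylogarithmic factor in retention and polynomial overheads in the alphabet size and retrieval cost. Exact schemes reduce in the same way to letterwise caches. Larger gains from tailored summaries must therefore come from positional structure, large alphabets, or weaker correctness guarantees.

## Appendix A. Notation and imported results

Distances between records are Hamming distances. The distance between two sets is the size of their symmetric difference.

Let $a\ne b$ be letters. A set $P\subseteq[n]$ *separates $a$ from $b$ in $x$* if it contains $x^{-1}(a)$ and is disjoint from $x^{-1}(b)$. For a set $E$ of records, $\dim_{ab}E$ is the largest size of a position set $I$ on which members of $E$ realize every pattern in $\{a,b\}^I$.

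A *move* at $x$ changes $x$ into another record of the same type class. Its *support* is the set of changed positions, and its *size* is the size of the support. Moves are *disjoint* if their supports are disjoint. A move is *sensitive* if it changes the value of $f$. An *$(a,b)$-swap* exchanges an entry $a$ with an entry $b$.

Given disjoint moves indexed by a set $A$, let $x^T$ be the result of applying those in $T\subseteq A$. Their *difference* is

$$
\sum_{T\subseteq A}(-1)^{|T|}f(x^T).
$$

Up to sign, this is the top coefficient of the real multilinear polynomial for $T\mapsto f(x^T)$. If all the moves are $(a,b)$-swaps, we call it an *$(a,b)$-difference of order $|A|$*.

We use four known results.

**(I1) Unique disjointness.** Two parties hold $\alpha,\beta\subseteq[k]$ and must distinguish $|\alpha\cap\beta|=0$ from $|\alpha\cap\beta|=1$, with error at most $1/10$ on every such input. There are an absolute constant $\gamma>0$ and, for each $k$, a distribution of triples $(\alpha,\beta,Y)$ such that every randomized protocol satisfies
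$$I(\alpha,\beta;\Pi\mid Y)\ge\gamma k.$$
Here $\Pi$ contains the shared coins, the messages, and the output (Bar-Yossef et al. 2004). Entanglement-assisted protocols need $\Omega(\sqrt k)$ qubits (Razborov 2003; see Guan et al. 2024, Lemma 3.7, for the promise form).

**(I2) Indexing.** A message from which any requested bit of a $g$-bit string can be recovered with error at most $1/3$ has length $\Omega(g)$, even with shared coins (Kremer, Nisan, and Ron 1999).

**(I3) Sensitivity and degree.** A Boolean function on a cube with real degree $d$ has maximum sensitivity at most $2d^2$ (Nisan and Szegedy 1994) and at least $\sqrt d$ (Huang 2019).

**(I4) Counting by dimension.** A set family of VC dimension at most $d$ on $h$ points has at most $\sum_{i\le d}\binom hi$ members (Sauer 1972). If $\dim_{ab}E\le d$ and $d\ge1$, then some family of $2^{O(d\log^2 n)}$ sets contains, for each $x\in E$, a set separating $a$ from $b$ in $x$. This is the disambiguation theorem of Alon et al. (2021), with all other letters treated as undefined values.

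For an integer $u\ge0$, set

$$
\kappa=2Q^2u^2+1,\qquad \rho=Q\kappa,\qquad r_0=2\kappa\rho,\qquad R_u=\bigl((\kappa-1)\rho\bigr)^2. \tag{2}
$$

Then $r_0=O(Q^5(u+1)^4)$ and $R_u=O(Q^{10}u^8)$. In particular, $R_0=0$.

## Appendix B. Proof that sensitive records have small dimension

**Lemma 6.** *There is an absolute integer constant $K$ such that the following holds. Let $\mathcal F$ be permutation-closed with a bounded-error $(B,c)$-scheme, and put $k=Kc+1$. Fix $f\in\mathcal F$, letters $a\ne b$, a bit $v$, and $k$ disjoint ordered pairs of positions, called slots. Let $E$ consist of the records $x$ such that $f(x)=v$, every slot contains $(a,b)$, and swapping the two entries of any one slot changes $f$. Then $\dim_{ab}E=O(B+k)$.*

*Proof.* Suppose $E$ realizes all $\{a,b\}$-patterns on $2gk$ positions, where $g\ge1$. It suffices to show that $gk=O(B)$. These positions avoid the slots, because the slots are constant on $E$. Group them into ordered pairs indexed by $(j,t)\in[g]\times[k]$.

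Consider the following task. Alice holds $\alpha_1,\ldots,\alpha_g\subseteq[k]$. Bob holds $j\in[g]$ and $\beta\subseteq[k]$. He must determine $|\alpha_j\cap\beta|$, which is promised to be zero or one.

*The reduction.* The shared coins supply independent uniform letters $\tau_{i,t}\in\{a,b\}$ for all pairs $(i,t)$, and an independent uniform $\theta\in[k]$. Alice prescribes the contents of pair $(i,t)$ to be

$$
(b,a)\ \text{ if }t\in\alpha_i,\qquad\qquad (a,\tau_{i,t})\ \text{ if }t\notin\alpha_i .
$$

She takes the lexicographically first $x\in E$ with this pattern. Bob evaluates $f$ on two reorderings of $x$. Both evaluations are queries in $\mathcal F$.

- **Test 1.** For each $t\in\beta$ with $\tau_{j,t}=b$, exchange the contents of pair $(j,t)$ with the contents of slot $t+\theta$, where slot indices are taken modulo $k$. Raise an alarm if the value of $f$ is not $v$.
- **Test 2.** Swap the entries of slot $\theta$. For each $t\in\beta$ with $\tau_{j,t}=a$, also swap the entries of pair $(j,t)$. Raise an alarm if the value of $f$ is $v$.

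Suppose $\alpha_j\cap\beta$ is empty. Test 1 exchanges $(a,b)$ with $(a,b)$, so it leaves $x$ unchanged. In Test 2 every selected pair contains $(a,a)$, so only slot $\theta$ changes and the value is $1-v$. There is no alarm.

Suppose instead that $\alpha_j\cap\beta=\{t\}$. The operations for the other elements of $\beta$ again have no effect. The record $x$ does not depend on $\tau_{j,t}$ or $\theta$, so condition on all the other shared letters. Let $x_s'$ be $x$ with both pair $(j,t)$ and slot $s$ swapped. Let $p$ be the fraction of slots $s$ for which $f(x_s')\ne v$.

If $\tau_{j,t}=b$, Test 1 evaluates $f(x_{t+\theta}')$ and raises an alarm with probability $p$. If $\tau_{j,t}=a$, Test 2 evaluates $f(x_\theta')$ and raises an alarm with probability $1-p$. An alarm therefore occurs with probability at least $1/2$, whatever the value of $p$.

Repeat the experiment five times independently. Perform each of the ten evaluations with the given scheme, using a majority vote over independent tapes to reduce its error to $1/200$. Alice acts as both writer and server. Bob reports an intersection if any alarm occurs. The total error is at most $1/32+1/20<1/10$.

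For an absolute constant $K_1$, Alice first sends a message $M$ of at most $K_1B$ bits that contains all the retained states. It depends only on her sets and the shared coins $\Omega$. If $c\ge1$, the remaining communication, including the output, has at most $K_1c$ bits.

*The lower bound.* If $c=0$, then $k=1$. Taking $\beta=\{1\}$ lets Bob recover any $\alpha_j$ from $M$. Thus $g=O(B)$ by (I2).

If $c\ge1$, draw independent triples $(\alpha_i,\beta_i,Y_i)$ from the distribution in (I1). Independence gives

$$
\sum_{i=1}^g I(\alpha_i,\beta_i,Y_i;M\mid\Omega)\le K_1B.
$$

Fix an index $j$ whose term is at most $K_1B/g$. Let Alice sample her other sets privately. The result is a protocol for unique disjointness on $[k]$, and the chain rule gives

$$
\gamma k\le I(\alpha_j,\beta_j;\Pi\mid Y_j)\le K_1B/g+K_1c .
$$

Choose $K\ge2K_1/\gamma$. Then $K_1c\le\gamma k/2$, and hence $gk\le2K_1B/\gamma$. ∎

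## Appendix C. Proof that swaps control general moves

The lemmas in this appendix and the next hold for every Boolean function $f$ and every $u\ge0$, with the parameters in (2).

**Lemma 7.** *Let $G$ be a graph on $\Sigma$, and let $x$ be a record in which every non-isolated letter occurs at least $r_0$ times. Suppose that, for every edge $\{a,b\}$, all $(a,b)$-differences of order $u+1$ vanish at all rearrangements of $x$ within distance $r_0$. Then $x$ does not have $\kappa$ disjoint sensitive moves of size at most $\rho$ that keep the letter at each position within its component of $G$.*

*Proof.* Suppose such moves exist. The function $T\mapsto f(x^T)$ has sensitivity $\kappa>2(Qu)^2$. By (I3), its degree exceeds $Qu$. Hence some set $A$ of more than $Qu$ of the moves has nonzero difference.

Enlarge the support of each move $t\in A$ to a set $Z_t$ by adding one position for each non-isolated letter. Each such letter occurs at least $r_0\ge\kappa\rho+\kappa$ times, so the sets $Z_t$ can be chosen disjoint. Their union has size at most $\kappa(\rho+Q)\le r_0$.

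Fix a spanning forest of $G$. Regard the entries of $x$ on $Z_t$ as labeled tokens, and join two tokens when their letters are adjacent in the forest. For each component with at least two letters, the corresponding tokens form a connected graph. Transpositions along the edges of a connected graph generate all permutations of its vertices. Therefore move $t$ is a composition of swaps inside $Z_t$, each exchanging two letters adjacent in the forest.

Telescope along this sequence of swaps, separately for each $t\in A$. The nonzero difference becomes a sum of differences, each formed from one swap in every $Z_t$. The base records of these differences are rearrangements of $x$ that agree with $x$ outside $\bigcup_t Z_t$. At least one summand is nonzero.

The forest has fewer than $Q$ edges. Some $u+1$ swaps in that summand therefore use the same edge $\{a,b\}$. Group its terms according to which of the remaining swaps are applied. This writes it as a signed sum of $(a,b)$-differences of order $u+1$, all at rearrangements within distance $r_0$ of $x$. They vanish by hypothesis, a contradiction. ∎

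## Appendix D. Construction of a tree away from exceptional sets

Let $\mathcal L$ be a family of subsets of $[n]$ that contains the empty set, is closed under complement, and has VC dimension less than $h$. Let $\Phi$ be a fiber of a partition $\psi$. For $x\in\Phi$, define

$$
\delta(x)=\min\bigl\{|x^{-1}(C)\,\triangle\, L|:\ C\text{ splits }\psi,\ L\in\mathcal L\bigr\},\qquad r=r_0+2Qh .
$$

An empty minimum is infinite. Changing $s$ entries of $x$ decreases $\delta(x)$ by at most $s$.

**Lemma 8.** *Suppose no $x\in\Phi$ with $\delta(x)>0$ has $\kappa$ disjoint sensitive moves of size at most $\rho$ within $\Phi$. Then some decision tree of depth at most $R_u$ computes $f$ on every $x\in\Phi$ with $\delta(x)>r$.*

*Proof.* Call $x\in\Phi$ *clear* if $\delta(x)>r$, and assume that a clear record exists. Call a class of $\psi$ nontrivial if it has at least two letters. If $a$ lies in such a class, then $\{a\}$ splits $\psi$. Since $\emptyset\in\mathcal L$, the letter $a$ occurs more than $r$ times in every record of $\Phi$.

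*Step 1: descent.* For $z,w\in\Phi$, say that a record of $\Phi$ lies *between* them if it agrees with both wherever they agree. Suppose $\delta>0$ on all records between $z$ and $w$. We claim that one of these records has value $f(z)$ and lies within distance $\rho$ of $w$.

Start with $z'=z$. While $z'$ differs from $w$ in more than $\rho=Q\kappa$ positions, draw an arc $z_i'\to w_i$ on $\Sigma$ for each differing position. The records have equal letter counts, so the arcs decompose into simple directed cycles. Each cycle has length at most $Q$, so there are more than $\kappa$ cycles. Copying the entries of $w$ on the positions of one cycle is a move within $\Phi$. These moves are disjoint, so one of them is not sensitive. Apply it. The value is preserved, the record stays between $z$ and $w$, and its distance to $w$ decreases. This proves the claim.

*Step 2: certificates.* For each clear $y$, choose a maximal collection of disjoint sensitive moves at $y$ that have size at most $\rho$ and stay within $\Phi$. Let $J(y)$ be the union of their supports. Then $|J(y)|\le(\kappa-1)\rho$. Call the restriction of $y$ to $J(y)$ its *certificate*.

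We claim that if the certificates of clear records $y$ and $y'$ agree on their common positions, then $f(y)=f(y')$.

We first build a partial assignment that forces $\delta>0$. Order the letters within each nontrivial class, and consider the consecutive pairs $(a,b)$. There are fewer than $Q$ such pairs in total. For each pair, choose a set $I$ of $h$ positions that carry its class in $\Phi$. Choose these sets disjoint from one another and from $J(y)\cup J(y')$. This is possible because at most $r_0+Qh\le r$ positions are involved.

Since $\mathcal L$ does not shatter $I$, some $I'\subseteq I$ is not of the form $L\cap I$. By closure under complement, neither is $I\setminus I'$. Assign $a$ to $I'$ and $b$ to $I\setminus I'$. Call the combined assignment the *mask*, and let $Z$ be its domain. Then $|Z|\le Qh$.

A set $C$ that splits $\psi$ contains exactly one letter of some consecutive pair. If $x$ carries the mask, then $x^{-1}(C)\cap I$ equals $I'$ or $I\setminus I'$ for that pair. Hence $x^{-1}(C)\notin\mathcal L$. Every record of $\Phi$ that carries the mask therefore has $\delta>0$.

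The mask and the two certificates assign at most $r$ positions. They respect the classes and use only letters that occur more than $r$ times. They therefore extend to a record $z\in\Phi$. We show that $f(z)=f(y)$. The same argument applies to $y'$.

Install the mask in $y$ one position at a time. Whenever a position of $Z$ has the wrong letter, swap it with a position outside $J(y)\cup Z$ that has the required letter. The result is a record $\hat y\in\Phi$ within distance $2Qh$ of $y$. It carries the mask and agrees with $y$ on $J(y)$.

All records between $z$ and $\hat y$ carry the mask. Step 1 gives a record $z_1$ within distance $\rho$ of $\hat y$ such that $f(z_1)=f(z)$. It agrees with $y$ on $J(y)$.

All records between $z_1$ and $y$ lie within distance $\rho+2Qh\le r$ of the clear record $y$, so they also have $\delta>0$. Step 1 now gives a record $z_2$ within distance $\rho$ of $y$ such that $f(z_2)=f(z)$. It still agrees with $y$ on $J(y)$. If $f(z_2)\ne f(y)$, the move from $y$ to $z_2$ would extend the maximal collection. Thus $f(z)=f(y)$, which proves the claim.

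*Step 3: the tree.* Call a certificate positive if its record has value one. Perform $(\kappa-1)\rho$ rounds. In each round, if some positive certificate is consistent with the responses so far, choose one and read all its positions. At the end, answer one exactly when some positive certificate remains consistent. The tree makes at most $R_u$ reads.

On a clear record of value one, its own certificate remains consistent. On a clear record $y$ of value zero, Step 2 shows that every positive certificate disagrees with $y$ somewhere in $J(y)$. For a certificate that is still consistent, that position must be unread. Each round that finds a consistent certificate therefore reads a new position of $J(y)$. After the last round, no positive certificate can remain consistent. ∎

## Appendix E. Proof of the structure theorem and its quantum form

*Proof of Theorem 1.* Fix $f\in\mathcal F$. Take $k=Kc+1$ from Lemma 6 and put $u=(k-1)^2$ in (2). Then

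$$
r_0=O(Q^5(c+1)^8),\qquad R_u=O(Q^{10}c^{16}),\qquad \max\{k,\ Q,\ 2(u+1)\}\le r_0 .
$$

*Separators.* There are at most $2Q^2n^{2k}$ choices of letters, bit, and slots in Lemma 6. Each resulting set $E$ has dimension at most $d=O(B+k)$. Apply (I4) to each one. Let $\mathcal P_0$ consist of the empty set and all the resulting separators. Let $\mathcal P$ consist of all sets within distance $2r_0$ of a member of $\mathcal P_0$, together with their complements. Then

$$
\log|\mathcal P|=O\bigl((B+r_0)\log^2 n\bigr).
$$

For a record $x$, define a graph $G(x)$ on $\Sigma$ by joining $a$ and $b$ when no member of $\mathcal P$ separates $a$ from $b$ in $x$. This relation is symmetric because $\mathcal P$ is closed under complement.

The pair $(G(x),x)$ satisfies the hypotheses of Lemma 7. A letter $a$ with fewer than $r_0$ occurrences is isolated, since $x^{-1}(a)\in\mathcal P$. Next suppose that an $(a,b)$-difference of order $u+1$ is nonzero at a record within distance $r_0$ of $x$. On the cube generated by its swaps, $f$ has degree $u+1>(k-1)^2$. By (I3), some vertex $y$ of this cube has $k$ sensitive swaps. Thus $y$ belongs to one of the sets $E$, and a member of $\mathcal P_0$ separates $a$ from $b$ in $y$.

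The distance from $x$ to $y$ is at most $r_0+2(u+1)\le2r_0$. Correcting the separator on the differing positions gives a member of $\mathcal P$ that separates $a$ from $b$ in $x$. Hence $\{a,b\}$ is not an edge, as required.

*The exceptional family.* Let $\mathcal L$ consist of the empty set, the sets $x^{-1}(C)$ for all records $x$ and all components $C$ of $G(x)$, and the complements of these sets. For such a component, choose $P_{ab}\in\mathcal P$ separating $a\in C$ from $b\notin C$. Then

$$
x^{-1}(C)=\bigcup_{a\in C}\ \bigcap_{b\notin C}P_{ab}, \tag{3}
$$

where an empty intersection is $[n]$. Therefore $\log|\mathcal L|=O(Q^2(B+r_0)\log^2 n)$. Let $h$ be one more than the VC dimension of $\mathcal L$, and put $r=r_0+2Qh$. Define $\mathcal E$ to consist of all sets within distance $r$ of a member of $\mathcal L$.

*The trees.* Fix a fiber $\Phi$ of a partition $\psi$, and let $x\in\Phi$ have $\delta(x)>0$. No component $C$ of $G(x)$ splits $\psi$, because $x^{-1}(C)\in\mathcal L$. Each class of $\psi$ therefore lies in one component. Moves within $\Phi$ keep each position within its component, so Lemma 7 verifies the hypothesis of Lemma 8. Condition (1) says exactly that $\delta(x)>r$. Lemma 8 supplies the required tree.

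*Size for general alphabets.* Since $h\le\log|\mathcal L|+1$,

$$
\log|\mathcal E|\le\log|\mathcal L|+r\log(n+1)=O\bigl(Q^3(B+r_0)\log^3 n\bigr).
$$

This is $O(\Lambda)$ for $Q\ge3$.

*Size for bits.* When $Q=2$, the only set separating $a$ from $b$ in $x$ is $x^{-1}(a)$. We may therefore take the separator family of $E$ to be $\{x^{-1}(a):x\in E\}$, which has VC dimension at most $d$. The same observation gives $\mathcal L\subseteq\mathcal P$.

Taking symmetric differences with a fixed set preserves VC dimension. Thus $\mathcal P$ is a union of $N=2^{O(r_0\log n)}$ families of VC dimension at most $d$. On $s\ge10d$ positions, each has at most $\sum_{i\le d}\binom si\le2^{s/2}$ traces. If also $s>2\log N$, their union cannot shatter those positions. Consequently

$$
h\le r=O\bigl(B+(c+1)^8\log n\bigr).
$$

By (I4), $|\mathcal E|\le\bigl(\sum_{i\le r}\binom ni\bigr)^2$, so $\log|\mathcal E|=O(r\log(2+n/r))$. The function $s\mapsto s\log(2+n/s)$ is increasing and subadditive. This gives $\log|\mathcal E|=O(\Lambda)$. ∎

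*Proof of Proposition 3.* Put $c=(q+1)^2$ and $k=Kc+1$. If a set $E$ as in Lemma 6 had dimension at least $2k$, the reduction in Appendix B with $g=1$ would solve unique disjointness on $[k]$. It uses a constant number of query evaluations, and entanglement supplies its shared coins. Its cost would be $O(q+1)$ qubits, with a constant independent of $K$. For a sufficiently large $K$, this contradicts the $\Omega(\sqrt k)$ bound in (I1).

The conclusion of Lemma 6 therefore holds with $B=1$. The proofs of Theorems 1 and 2 use the original scheme only through that conclusion. Sending the state of $U_\ell$ and simulating the raw reads gives the classical protocol. ∎

## Appendix F. Proof of the exact normal form

We prove Theorem 5. Put $u=c$ in (2), and take $\mathcal L=\{\emptyset,[n]\}$, $h=2$, and $r=r_0+4Q$.

Fix a type class $X$. Call a letter *rare* if it occurs at most $r$ times. Join two non-rare letters $a,b$ when all $(a,b)$-differences of order $c+1$ vanish on $X$ for all queries in $\mathcal F$. Let $\psi$ be the partition of $\Sigma$ into components of this graph.

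*Reads.* A set that splits $\psi$ contains one non-rare letter and omits another. Hence $\delta>r$ on every fiber contained in $X$. Lemma 7 applies at every record of $X$. By Lemma 8, every query has a tree of depth $R_c=O(Q^{10}c^8)$ on each such fiber.

*Dimension of a memory cell.* Let $S\subseteq X$ be the set of records assigned one state by the given exact writer. With that state fixed, the protocol has at most $2^c$ transcripts. Each transcript corresponds to a rectangle $S'\times\mathcal F'$, and the answer is determined by the transcript and the query. Every $f|_S$ is therefore a sum of indicators of some of the sets $S'$. These restrictions span a real vector space of dimension at most $2^c$.

Let $a,b$ be distinct, nonadjacent, non-rare letters. We claim that $\dim_{ab}S<3(c+1)$. Otherwise, arrange $3(c+1)$ positions on which $S$ realizes all $\{a,b\}$-patterns into triples $(p_t,p_t^0,p_t^1)$. For each $\beta\in\{0,1\}^{c+1}$, choose $x_\beta\in S$ whose $t$-th triple has the letter $b$ at $p_t^{\beta_t}$ and the letter $a$ at the other two positions.

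Some query has a nonzero $(a,b)$-difference of order $c+1$ at some record of $X$. A permutation carries that record to $x_\beta$ and carries its swapped pairs to the pairs $(p_t,p_t^{\beta_t})$. Let $\sigma_{\beta,T}$ exchange the entries in these pairs for all $t\in T$. By permutation closure, there is $f_\beta\in\mathcal F$ such that

$$
g_\beta(x)=\sum_{T\subseteq[c+1]}(-1)^{|T|}f_\beta(\sigma_{\beta,T}\,x)
$$

is nonzero at $x_\beta$. Permutation closure also places $g_\beta$ in the linear span of $\mathcal F$.

If $\beta_t'\ne\beta_t$, then $x_{\beta'}$ has the letter $a$ at both $p_t$ and $p_t^{\beta_t}$. The terms of $g_\beta(x_{\beta'})$ cancel in pairs. The matrix $\bigl(g_\beta(x_{\beta'})\bigr)$ is therefore diagonal with nonzero diagonal entries. Its rank is $2^{c+1}$, which contradicts the bound $2^c$. This proves the claim.

*Retention.* Describe $\psi(x)$ for $x\in S$ as follows. List the positions of every rare letter. For each pair of non-rare letters in different classes, name a separator from the family that (I4) supplies for $S$. Every pair of letters in different classes now has a known separator. Formula (3) then determines the positions of every class. The description has length at most

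$$
\lambda=Qr\log(n+1)+O\bigl(Q^2(c+1)\log^2 n\bigr)=O\bigl(Q^6(c+1)^4\log^2 n\bigr).
$$

There are at most $2^B$ states, so

$$
\log\bigl|\{\psi(x):x\in X\}\bigr|\le B+\lambda. \tag{4}
$$

The letter counts take a further $Q\lceil\log(n+1)\rceil$ bits. This proves the stated bounds for the letter cache.

When $Q=2$, there are two possible partitions. If $\psi$ has one class, then $X$ is a single fiber, and the trees give the first alternative. Otherwise $\psi(x)$ determines $x$, and (4) gives the second. ∎
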